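\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Med}{Med}

\begin{document}
\title{On the optimal rates of convergence of parallelized stochastic gradient algorithms without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a parallelized algorithm without feedback, each machine sends one message to one other machine, so that information flows up a tree. We determine the best polynomial rate of such algorithms, over all trees and all distributions of the data, in terms of the sample size $n$ and the parallel time $T$. The data are accessed only through stochastic gradients, the parameter lies in an infinite dimensional Hilbert space, and $T$ exceeds a fixed power of $\ln n$. Suppose that the objective is locally strongly convex with a Lipschitz Hessian, that the gradients have bounded variance, that the corresponding constants are known, and that each observation yields one gradient. The minimax quadratic error is then
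\[
\sup_{J\geq 0}\left( nT^{J}\right)^{-2^{J}/(2^{J+1}-1)}
\]
up to a factor $n^{o(1)}$. It thus passes from $n^{-1}$, for $T\geq\sqrt n$, to $n^{-1/2}$, for polylogarithmic $T$, through infinitely many phase transitions. A new algorithm attains this rate on a binary tree. We also obtain the exponents for every order $s>1$ of smoothness of the mean gradient and, when observations can be reused, for every Hölder exponent in $[0,1]$ of the noise.
\end{abstract}

\section{Introduction}

Large samples are often acquired by many machines, and synchronizing these machines can cost more than the computation itself. This explains the success of methods in which each machine speaks only once. In \citep{zinkevich}, each machine runs a stochastic gradient descent \citep{robbins} and a server averages the results. Godichon-Baggioni and Saadane \citep{GBS} do the same with averaged stochastic gradient descents \citep{polyak}, in a Hilbert space and with unequal local sample sizes. For $n$ observations and $p$ machines, they bound the quadratic error by a term of order $1/n$ plus remainders, which are of order $(p/n)^{4/3}$ for the best step sequence. They point to $p\ll\sqrt n$ as the range where parallelization is harmless. Two questions follow. What is the best accuracy beyond this range? Can it be improved by distributing the data differently, or by letting machines relay their results to one another?

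\medskip
\noindent The available answers mostly concern machines that report directly to a server. The average of local empirical minimizers has error $O(1/n+(p/n)^2)$ \citep{ZDW}, and its bias is a real obstacle \citep{SSZ}. Under additional smoothness, this bias can be reduced by subsampling \citep{ZDW} or by extrapolation \citep{DDB}. It can also be reduced by randomizing the lengths of the runs, some of which are then very long \citep{asi}. Weighted averaging with a server that holds data is studied in \citep{TJS}. General architectures are described by the oracle graphs of \citep{graph}, where the lower bounds depend on the size and the depth of the graph and have the centralized statistical term. For synchronized rounds, \citep{WBSS} gives nearly tight bounds for smooth convex objectives, and a lower bound under a Lipschitz Hessian. None of these results gives the rate on a tree, which is the usual way of aggregating the outputs of many machines.

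\medskip
\noindent We solve this problem, up to factors $n^{o(1)}$, for locally strongly convex objectives in high dimension that are accessed through stochastic gradients. Our lower bound holds for every tree, every distribution of the data and messages of any size. Our algorithm, which is tuned from the constants of the problem, matches it on binary trees with at least polylogarithmically many observations per machine. Under the assumptions of \citep{GBS}, no architecture without feedback keeps the rate $1/n$ with a speed-up of larger order than $\sqrt n$. Beyond this point, the optimal exponent is piecewise linear with infinitely many pieces. With polylogarithmic local samples, the optimal error is still $n^{-1/2+o(1)}$, whereas the above bounds for averaging decrease only logarithmically.

\medskip
\noindent Several ingredients come from earlier work. Telescoping sums of differences are the basis of multilevel Monte Carlo \citep{giles} and of recursive gradient estimators \citep{sarah,root}. Gradients at extrapolated points are used to transport past information in \citep{igt,cutkosky}, and high order differences appear in stochastic approximation in \citep{fabian}. We also use the median of means \citep{NY,hsu}, the carry scheme of \citep{bentley}, and the principle of hiding successive random vectors in high dimension \citep{nemirovski,graph}. The new point in the algorithm is that each displacement of the estimate is measured at once at many scales, one for each accuracy to be reached higher in the tree. The new point in the lower bound is that only few observations can be held by machines that know the minimizer well, and that this shortage compounds from one scale to the next.

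\medskip
\noindent Section \ref{secdef} describes the model and the algorithm. The assumptions and the two bounds are stated in Section \ref{secconv}, and Section \ref{secex} makes the rates explicit in the usual cases. All proofs are in Section \ref{secproof}.

\section{Framework and algorithms}\label{secdef}

\subsection{General framework and procedures without feedback}

Let $H$ be a separable Hilbert space and let $X$ be a random variable. We estimate the minimizer $m$ of a convex differentiable function
\[
G(h):=\E\left[g(X,h)\right],\qquad h\in H .
\]
We write $\Phi:=\nabla G$. We denote by $\nabla g(x,h)$ a measurable gradient or subgradient of $g(x,\cdot)$ such that $\E[\nabla g(X,h)]=\Phi(h)$.

A \emph{network} is a finite rooted tree of machines, where machine $v$ holds $n_v\geq 0$ observations. The $n:=\sum_v n_v$ observations are independent copies of $X$, and we suppose $n\geq2$.

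In a \emph{procedure without feedback}, each machine first receives the messages of its children. It then evaluates gradients $\nabla g(X_i,h)$, where $X_i$ is one of its own observations and $(i,h)$ is chosen adaptively. Finally, it sends to its parent an arbitrary measurable function of all that it has seen. The message of the root is the estimate $\widehat m_n$. The machines may share a random seed. As usual in oracle models, they know the network and the constants of the assumptions, but they learn about $g$ and the data only through the gradients. The total number of evaluations is bounded by a finite number $Q$, which may be arbitrarily large. The procedure is \emph{single-use} if each observation serves for at most one gradient, as in \citep{GBS}.

Let $\deg(v)$ be the number of children of $v$. Our bounds depend on the network through $n$ and
\[
T:=\max_{\text{paths from a leaf to the root}}\ \sum_{v\in\text{path}}n_v,
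\qquad\qquad
k:=\min_v\frac{n_v}{\max\{1,\deg(v)\}} .
\]
We call $T$ the \emph{parallel time}: it is the running time when treating one observation takes one unit of time. The speed-up is $n/T$. If the $p$ machines form a complete binary tree and hold equal amounts of data, then $k\geq n/(2p)$ and $T=(n/p)\log_2(p+1)$.

\subsection{The multiscale stochastic gradient algorithm}\label{secalgo}

A machine close to the root knows $m$ accurately, but holds too few observations to estimate $\Phi$ at its current point. The machines below it hold enough observations, but they have already spoken. They must therefore make in advance the measurements that will be needed later.

\medskip
\noindent\textbf{Stretched differences.} Let $d\geq1$ and let $\pi_0,\dots,\pi_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. For $\tau\geq1$, set $\omega_l(\tau):=\pi_l(1/\tau)-\pi_l(0)$ and
\begin{equation}\label{defS}
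S_\tau(x;y,y'):=\sum_{l=0}^d\omega_l(\tau)\,\nabla g\big(x,\,y+l\tau(y'-y)\big).
\end{equation}
For $d=1$, this is $\tau^{-1}\left[\nabla g(x,y+\tau(y'-y))-\nabla g(x,y)\right]$. It estimates $\Phi(y')-\Phi(y)$, and a larger $\tau$ trades noise for bias. In the single-use version, the $d+1$ terms of (\ref{defS}) use $d+1$ different observations.

\medskip
\noindent\textbf{Medians.} Given $Z^1,\dots,Z^K\in H$, consider for each $a$ the smallest closed ball centered at $Z^a$ that contains more than $K/2$ of these vectors. We denote by $\Med(Z^1,\dots,Z^K)$ the first $Z^a$ for which the radius is minimal.

\medskip
\noindent\textbf{Cells.} The parameters are a step $\gamma>0$, integers $q,K,w$, powers of two $1=M_0\leq M_1\leq\dots\leq M_q$, and numbers $\tau_{i,j}\geq1$ for $1\leq i<j\leq q$. The algorithm builds \emph{cells} of stages $0,\dots,q$, and each cell $z$ carries a point $y_z$. Cells of stage $0$ have $y_z=0$. A cell of stage $j\geq1$ is formed from $B_j:=M_j/M_{j-1}$ unused cells of stage $j-1$, called its components. It therefore contains $M_j/M_i$ cells of each stage $i<j$. Two operations are carried out when a cell is formed.

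\begin{enumerate}
\item \emph{Update}, for a cell $z$ of stage $j\geq1$. For $i<j$ and $a\leq K$, let $\overline Z^{\,a}_i(z)$ be the mean of the measurements $Z_j^a(\zeta)$, defined below, over the cells $\zeta$ of stage $i$ contained in $z$. Set
\begin{equation}\label{update}
A_i(z):=\Med\left(\overline Z^{\,1}_i(z),\dots,\overline Z^{\,K}_i(z)\right),
\qquad
y_z:=\frac1{B_j}\sum_{z'}y_{z'}-\gamma\sum_{i=0}^{j-1}A_i(z),
\end{equation}
where $z'$ runs over the components of $z$.

\item \emph{Measurement}, for a cell $z$ of stage $i<q$. For each $j\in\{i+1,\dots,q\}$ and each $a\leq K$, let $Z_j^a(z)$ be the mean, over $w$ new observations $X$, of
\[
\nabla g(X,0)\quad\text{if } i=0,\qquad\qquad S_{\tau_{i,j}}(X;y_{z'},y_z)\quad\text{if } i\geq1 .
\]
Here $z'$ is a uniformly chosen component of $z$, drawn anew for each term.
\end{enumerate}

A cell is stored as its point and the means of the measurements that it contains, one mean for each $(i,j,a)$. This makes at most $1+q^2K$ vectors.

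\medskip
\noindent\textbf{Running on a network.} Let $k_0:=(d+1)q^2Kw$. Machine $v$ collects the cells sent by its children and creates $\lfloor n_v/k_0\rfloor$ cells of stage $0$. For $j=1,\dots,q$ in turn, it forms as many cells of stage $j$ as it can, using its own observations for the measurements. It sends to its parent the unused cells of stages less than $q$, and one cell of stage $q$ if it has any. The root takes a cell $z$ of stage $q$ and returns the projection $\widehat m_n$ of $y_z$ onto the closed unit ball.

\section{Convergence results}\label{secconv}

\subsection{Upper bound for strongly and locally strongly convex objectives}

Let $s>1$, $\beta\in[0,1]$ and $0<\mu\leq L$, and set $d:=\lceil s\rceil-1$.
\begin{itemize}
\item[\textbf{(H1)}] We have $\|m\|\leq1$ and, for $\|u\|\leq1$,
\[
\langle\Phi(m+u),u\rangle\geq\mu\|u\|^2,\qquad\|\Phi(m+u)\|\leq L\|u\| .
\]
\item[\textbf{(H2)}] There is a polynomial map $P:H\to H$ of degree at most $d$ such that, for $\|u\|\leq6s$,
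\[
\|\Phi(m+u)-P(u)\|\leq L\|u\|^s .
\]
\item[\textbf{(H3)}] We have $\E\left[\|\nabla g(X,m)\|^2\right]\leq L^2$ and, for $0<\|u\|\leq6s$,
\[
\E\left[\|\nabla g(X,m+u)-\nabla g(X,m)\|^2\right]\leq L^2\|u\|^{2\beta}.
\]
\end{itemize}

The condition $\|m\|\leq1$ is obtained by rescaling when a bound on $\|m\|$ is known. Assumption \textbf{(H1)} covers locally strongly convex objectives. Indeed, if its first inequality holds with a constant $\mu_0$ for $\|u\|\leq\eta\leq1$, then the convexity of $G$ gives it with $\mu=\mu_0\eta$ for $\|u\|\leq1$. For $\beta=0$, \textbf{(H3)} only says that second moments are bounded on a ball. Both frameworks of \citep{GBS} are thus contained in the case $s=2$, $\beta=0$.

The rates involve the exponents
\[
b_J:=1+(1-\beta)\sum_{j=1}^Js^{-j}\quad(J\geq0),\qquad b:=\lim_{J\to\infty}b_J=\frac{s-\beta}{s-1},
\]
and the function
\[
R(n,t):=\sup_{J\geq0}\left(nt^J\right)^{-1/b_J},\qquad n,t\geq1 .
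\]

\begin{theo}\label{theoup}
There is a constant $C$, depending only on $s,\mu,L$, with the following property. Let $\Lambda:=C(\ln n)^{3+2b}$, and consider any network such that $k\geq\Lambda$. The multiscale algorithm can be tuned from $n,k,s,\beta,\mu,L$ so that, under \textbf{(H1)} to \textbf{(H3)},
\[
\E\left[\|\widehat m_n-m\|^2\right]\leq\Lambda\,R\left(n,k/\Lambda\right).
\]
Each message consists of at most $C(\ln n)^4$ vectors, and each observation serves for at most $\lceil s\rceil$ gradients. For $\beta=0$, the same bound holds for the single-use version.
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item The tree need not be balanced, the sizes $n_v$ may be very different, and the bound does not depend on the dimension.
\item For $\varepsilon\in(0,1]$, the inequality $R(n,t)\leq\varepsilon$ is equivalent to
\[
n\geq\frac1\varepsilon\prod_{j\geq1}\max\left\{1,\frac{\varepsilon^{-(1-\beta)/s^j}}{t}\right\}.
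\]
The product is the price paid, in sample size, for the absence of feedback.
\end{itemize}

\subsection{Lower bound and optimal rates}

\begin{theo}\label{theolow}
Let $\mu\leq1/2$ and $L\geq10s$. There is a constant $C$, depending only on $s$, with the following property. Consider any network and any procedure without feedback that evaluates at most $Q$ gradients, and suppose $\dim H\geq C\ln(n+Q)$.
\begin{itemize}
\item[(i)] There is a problem satisfying \textbf{(H1)} to \textbf{(H3)} for which, with the convention $0^0=1$,
\begin{equation}\label{eqlow}
\E\left[\|\widehat m_n-m\|^2\right]\geq\max_{J\geq0}\left(Cn\,(CJT)^J\right)^{-1/b_J}.
\end{equation}
\item[(ii)] If the procedure is single-use, then (\ref{eqlow}) holds with the exponents $b_J$ of the case $\beta=0$, for a problem of the form $g(x,h)=G(h)+\langle x,h\rangle$ with $X$ Gaussian. This problem satisfies \textbf{(H1)} to \textbf{(H3)} for every $\beta\in[0,1]$.
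\end{itemize}
In both cases, $\frac12I\preceq\nabla^2G\preceq\frac32I$ on $H$, and $D^d\Phi$ is $(s-d)$-Hölder on $H$ with constant $1$.
\end{theo}

The minimax risk of a network is the infimum, over procedures without feedback, of the supremum of $\E[\|\widehat m_n-m\|^2]$ over the problems satisfying \textbf{(H1)} to \textbf{(H3)}. For $\alpha\geq0$, let
\[
a(\alpha):=\inf_{J\geq0}\frac{1+J\alpha}{b_J}.
\]

\begin{cor}\label{cor}
Let $H$ be infinite dimensional, $\mu\leq1/2$, $L\geq10s$ and $\alpha\in[0,1]$. Consider a sequence of networks with $n\to\infty$ and $T\leq n^{\alpha+o(1)}$.
\begin{itemize}
\item[(i)] The minimax risk is at least $n^{-a(\alpha)+o(1)}$.
\item[(ii)] If moreover $k\geq\Lambda$ and $k=n^{\alpha+o(1)}$, then the minimax risk is $n^{-a(\alpha)+o(1)}$, and the multiscale algorithm attains it. This applies to complete binary trees in which every machine holds the same number $n^{\alpha+o(1)}\geq2\Lambda$ of observations.
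\end{itemize}
For single-use procedures, both statements hold with the function $a$ of the case $\beta=0$, whatever the value of $\beta$ in \textbf{(H3)}.
\end{cor}

\noindent\textbf{Remark:}
\begin{itemize}
\item For a given parallel time, no other tree and no unequal distribution of the data improves on the exponent of the binary tree.
\item We have $a(0)=(s-1)/(s-\beta)$, and $a(\alpha)=1$ if and only if $\alpha\geq(1-\beta)/s$. Taking $J=1$ in (\ref{eqlow}) shows more precisely that a risk $O(1/n)$ requires $T\geq c\,n^{(1-\beta)/s}$ for some $c>0$.
\item In case (ii) of the corollary, suppose that $\alpha>0$ and that $T/k$ is at most a power of $\ln n$. Only finitely many $J$ then matter, and the two theorems differ by a power of $\ln n$.
\item We do not determine the logarithmic factors, the rates in fixed dimension, or the risk of each individual network with $T$ much larger than $k$. The lower bound concerns gradient access, and does not apply to machines that exchange raw observations.
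\end{itemize}

\section{Illustrations}\label{secex}

Take $s=2$ and $\beta=0$, and spread the data equally over a complete binary tree of $p$ machines, with $N=n/p\geq2\Lambda$ observations each. The function $a$ changes slope at each of the points $\alpha=1/(2^{J+2}-J-2)$, $J\geq0$. Corollary \ref{cor} gives the following risks, up to a factor $n^{o(1)}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
Number of machines & Minimax risk\\ \hline
$p\leq n^{1/2}$ & $n^{-1}$\\
$n^{1/2}\leq p\leq n^{4/5}$ & $(nN)^{-2/3}$\\
$n^{4/5}\leq p\leq n^{11/12}$ & $(nN^2)^{-4/7}$\\
$n^{11/12}\leq p\leq n^{26/27}$ & $(nN^3)^{-8/15}$\\
$\vdots$ & $\vdots$\\
$p=n^{1-o(1)}$ & $n^{-1/2}$
\end{tabular}
\end{center}
For $p=n^{2/3}$, the optimal rate is $n^{-8/9}$, while the bound of \citep{GBS} for averaging is $n^{-4/9}$.

The last line measures the value of feedback. For a smooth strongly convex objective with bounded gradient variance, $O(\ln n)$ synchronized mini-batch steps give an error $O((\ln n)/n)$ \citep{BCN}. In polylogarithmic parallel time, giving up feedback thus raises the sample size needed for an error $\varepsilon$ from $\varepsilon^{-1+o(1)}$ to $\varepsilon^{-2+o(1)}$.

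Two gradients per observation help when the noise is regular. Consider linear quantile regression with bounded covariates whose second moment matrix is invertible. Suppose that the conditional densities are uniformly bounded, uniformly Lipschitz, and bounded below at the quantile. Then $s=2$ and $\beta=1/2$, and Theorem \ref{theoup} gives an error at most $n^{-2/3+o(1)}$ in polylogarithmic parallel time. For the geometric median \citep{CCZ}, suppose that $X$ is not concentrated on a line and that $\sup_h\E[\|X-h\|^{-2}]<\infty$. Then $s=2$ and $\beta=1$, and the bound is $1/n$ up to logarithms. These are upper bounds only, since Theorem \ref{theolow} concerns the whole class and not a particular loss.

\section{Proofs}\label{secproof}

In Sections \ref{secdec} and \ref{secup}, $C'$ denotes a constant that depends only on $s,\mu,L$ and may change from line to line. Note that $1\leq b_J\leq b\leq s/(s-1)$.

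\subsection{A decomposition of the algorithm and two lemmas}\label{secdec}

Let $z$ be a cell of stage $j\geq1$. For $0\leq i<j$, let $F_i(z)$ be the mean of $\Phi(y_\zeta)$ over the cells $\zeta$ of stage $i$ contained in $z$, and set $F_{-1}(z):=0$. The differences $F_i(z)-F_{i-1}(z)$ add up to $F_{j-1}(z)$, so that (\ref{update}) becomes
\begin{equation}\label{dec}
y_z-m=\frac1{B_j}\sum_{z'}\big(y_{z'}-m-\gamma\Phi(y_{z'})\big)-\gamma\sum_{i=0}^{j-1}\big(A_i(z)-F_i(z)+F_{i-1}(z)\big).
\end{equation}

\begin{lem}\label{lemS}
Suppose \textbf{(H2)} and \textbf{(H3)}. Let $r>0$ and $\tau\geq1$ satisfy $\tau r\leq1$, and let $y,y'$ be within distance $2r$ of $m$. Then
\begin{align}
\left\|\E\left[S_\tau(X;y,y')\right]-\Phi(y')+\Phi(y)\right\|&\leq C'\tau^{s-1}r^s\,\mathbf 1_{\{\tau>1\}},\label{Sbias}\\
\E\left[\|S_\tau(X;y,y')\|^2\right]&\leq C'\,r^{2\beta}\tau^{2\beta-2}.\label{Svar}
\end{align}
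For $\beta=0$, both bounds hold for the single-use version.
\end{lem}

\begin{proof}
Let $f$ be a polynomial of degree at most $d$. Interpolating $x\mapsto f(\tau x)$ at $0,\dots,d$ gives
\begin{equation}\label{interp}
\sum_{l=0}^d\omega_l(\tau)f(l\tau)=f(1)-f(0).
\end{equation}
In particular $\sum_l\omega_l(\tau)=0$. Since the $\pi_l$ are Lipschitz on $[0,1]$, we also have $\sum_l|\omega_l(\tau)|\leq C'/\tau$. For $\tau=1$, the weights are $(-1,1,0,\dots,0)$ and there is no bias.

The points $h_l:=y+l\tau(y'-y)$ satisfy $\|h_l-m\|\leq(4d+2)\tau r\leq6s\,\tau r$. Apply (\ref{interp}) to $f(x)=P(y-m+x(y'-y))$, and use \textbf{(H2)} at $y$, $y'$ and the $h_l$. The bias is at most $C'\tau^{-1}(\tau r)^s+C'r^s$, which gives (\ref{Sbias}).

Since the weights add up to zero, we may subtract $\nabla g(X,m)$ from each gradient in (\ref{defS}). Minkowski's inequality and \textbf{(H3)} then give (\ref{Svar}). The single-use version has the same expectation. For $\beta=0$, each of its gradients has $L^2$ norm at most $2L$, and Minkowski's inequality applies directly.
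\end{proof}

For $t\geq1$ and $x\in(0,1]$, set $\cN(x):=\sup_{J\geq0}t^{-J}x^{-b_J}$.

\begin{lem}\label{lemN}
We have $\cN(1)=1$. The functions $x\cN(x)$ and $x^\beta\cN(x)$ are non-increasing, the function $x^b\cN(x)$ is non-decreasing, and
\begin{equation}\label{recN}
x^{\beta/s}\,\cN\big(x^{1/s}\big)\leq t\,x\,\cN(x).
\end{equation}
\end{lem}

\begin{proof}
The monotonicity follows from $\beta\leq1\leq b_J\leq b$. Since $b_{J+1}=1+(b_J-\beta)/s$, we have $x^{\beta/s}t^{-J}x^{-b_J/s}=tx\cdot t^{-(J+1)}x^{-b_{J+1}}$ for every $J$. This gives (\ref{recN}).
\end{proof}

\subsection{Proof of Theorem \ref{theoup}}\label{secup}

\noindent\textbf{Choice of the parameters.} We take $C$ large enough that $\Lambda\geq1$. The constants $C'$ below do not depend on $C$. Let
\[
t:=k/\Lambda\geq1,\qquad\varepsilon:=R(n/\Lambda,t).
\]
Then $1/n\leq\varepsilon\leq1$, $\cN(\varepsilon)\leq n/\Lambda$ and $\varepsilon\leq\Lambda R(n,t)$. It suffices to bound the risk by $\varepsilon$. Set
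\[
\gamma:=\frac{\mu}{L^2},\qquad\kappa:=1-\frac{\mu^2}{4L^2}\in\left[\tfrac34,1\right),\qquad r_j:=\kappa^j .
\]
Let $q$ be the least integer such that $r_q^2\leq\varepsilon/2$. Then $1\leq q\leq C'\ln n$ and $r_q^2\geq\varepsilon/4$. Write $\cN_j:=\cN(r_j^2)$, and let $M_j$ be the least power of two that is at least $\max\{1,\cN_j/t\}$. By Lemma \ref{lemN}, the sequence $(M_j)$ is non-decreasing, $M_0=1$, $B_j\leq2\kappa^{-2b}$, and
\begin{equation}\label{Mq}
M_q\leq\max\left\{1,\,2\cdot4^b\,\cN(\varepsilon)/t\right\}\leq\max\left\{1,\,2\cdot4^b\,n/k\right\}.
\end{equation}
Let $\lambda:=c/q$, where $c\in(0,1]$ is a small constant depending on $s,\mu,L$ that is fixed in the conclusion. Finally, set
\[
\tau_{i,j}:=\max\left\{1,\left(\frac{\lambda r_j}{r_i^s}\right)^{1/(s-1)}\right\},\qquad
w:=\left\lceil t\lambda^{-2b}\right\rceil,\qquad
K:=\left\lceil8\ln\frac{8q^2M_q}{\varepsilon}\right\rceil .
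\]
Note that $\tau_{i,j}r_i=\max\{r_i,(\lambda r_j/r_i)^{1/(s-1)}\}\leq1$. Moreover $K\leq C'\ln n$, so that $k_0\leq C't(\ln n)^{3+2b}$. For $C$ large enough, we thus have $k_0\leq k/4^{b+1}$.

\medskip
\noindent\textbf{Each machine has enough data.} Let $a_j$ be the number of cells of stage $j$ formed by machine $v$. Since $k_0\leq k$, we have $a_0=\lfloor n_v/k_0\rfloor\geq\max\{1,\deg(v)\}$. Each child sends at most $B_j-1$ cells of stage $j-1$. By induction on $j$,
\[
a_j\leq\frac{a_{j-1}+(B_j-1)\deg(v)}{B_j}\leq a_0 .
\]
A cell of stage less than $q$ uses at most $k_0/q$ observations, and a cell of stage $q$ uses none. Machine $v$ therefore needs at most $a_0k_0\leq n_v$ observations. It sends at most $C'q$ cells, that is, at most $C'(\ln n)^4$ vectors.

Let $\overline a_j$ be the number of cells of stage $j$ formed in the whole network. Then $\overline a_0\geq\max\{1,n/(2k_0)\}\geq M_q$ by (\ref{Mq}). Fewer than $B_j$ cells of stage $j-1$ remain unused at the root, so that $\overline a_j=\lfloor\overline a_{j-1}/B_j\rfloor$. Hence $\overline a_q\geq1$, and the root holds a cell of stage $q$. From now on, we only consider the cell that the root uses and the cells contained in it. The way in which they are assembled does not depend on the observations.

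\medskip
\noindent\textbf{Bounding the bias.} Let $\mathcal F_i$ be the $\sigma$-algebra generated by the observations and the random choices used in the measurements of stages less than $i$. The points of stages at most $i$ are $\mathcal F_i$-measurable. Let $\Omega_i\in\mathcal F_i$ be the event that, for each $i'\leq i$, all points of stage $i'$ are within distance $r_{i'}$ of $m$. The event $\Omega_0$ is certain.

Fix a cell $z$ of stage $j$ and an index $i<j$. We work on $\Omega_i$, conditionally on $\mathcal F_i$. The vectors $\overline Z^{\,1}_i(z),\dots,\overline Z^{\,K}_i(z)$ are then independent and identically distributed. Each is a mean of $wM_j/M_i$ independent terms.

For $i=0$, their expectation is $F_0(z)$. For $i\geq1$, Lemma \ref{lemS} applies with $r=r_i$, because $r_{i-1}\leq2r_i$. All cells of stage $i$ have the same number of components. Therefore the mean of $\Phi(y_\zeta)-\Phi(y_{\zeta'})$, over the cells $\zeta$ of stage $i$ in $z$ and their components $\zeta'$, equals $F_i(z)-F_{i-1}(z)$. When $\tau_{i,j}>1$, we have $\tau_{i,j}^{s-1}r_i^s=\lambda r_j$. In all cases,
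\begin{equation}\label{bias}
\left\|\E\left[\overline Z^{\,a}_i(z)\,\middle|\,\mathcal F_i\right]-F_i(z)+F_{i-1}(z)\right\|\leq C'\lambda r_j .
\end{equation}

\medskip
\noindent\textbf{Bounding the variance.} Let $V_{0,j}:=1$ and, for $i\geq1$, let $V_{i,j}:=r_i^{2\beta}\tau_{i,j}^{2\beta-2}\leq1$. By \textbf{(H3)} and (\ref{Svar}), the conditional variance of $\overline Z^{\,a}_i(z)$, meaning the trace of its covariance, is at most $C'V_{i,j}M_i/(wM_j)$. We claim that
\begin{equation}\label{key}
V_{i,j}\,\frac{M_i}{M_j}\leq2\lambda^{2-2b}\,t\,r_j^2 .
\end{equation}
If $M_i=1$, which includes the case $i=0$, the left-hand side is at most $t/\cN_j\leq tr_j^2$. Otherwise, $M_i/M_j\leq2\cN_i/\cN_j$. Set $\rho:=r_j^{1/s}$ and distinguish two cases.
\begin{itemize}
\item If $r_i\geq\rho$, then $\tau_{i,j}=1$. Since $x^\beta\cN(x)$ is non-increasing,
\[
V_{i,j}\,\cN_i=r_i^{2\beta}\cN(r_i^2)\leq\rho^{2\beta}\cN(\rho^2).
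\]
\item If $r_i<\rho$, we use $\tau_{i,j}\geq(\lambda r_j/r_i^s)^{1/(s-1)}$ and the identities $(1-\beta)/(s-1)=b-1$ and $\beta+s(b-1)=b$. Since $x^b\cN(x)$ is non-decreasing,
\[
V_{i,j}\,\cN_i\leq(\lambda r_j)^{2-2b}\,r_i^{2b}\,\cN(r_i^2)\leq(\lambda r_j)^{2-2b}\rho^{2b}\,\cN(\rho^2)=\lambda^{2-2b}\rho^{2\beta}\cN(\rho^2).
\]
\end{itemize}
Inequality (\ref{recN}) with $x=r_j^2$ gives $\rho^{2\beta}\cN(\rho^2)\leq tr_j^2\cN_j$, which proves (\ref{key}). By the choice of $w$, the conditional variance is at most $C'\lambda^2r_j^2$.

\medskip
\noindent\textbf{Bounding the medians.} Let $\delta_0$ be twice the square root of this last bound. By Chebyshev's inequality, each $\overline Z^{\,a}_i(z)$ is within $\delta_0$ of its conditional expectation with probability at least $3/4$. By Hoeffding's inequality, this holds for more than $K/2$ indices $a$, except with probability $e^{-K/8}$.

In that case, the ball that defines $A_i(z)$ has radius at most $2\delta_0$ and contains one of these vectors. So $A_i(z)$ is within $3\delta_0$ of the expectation. Together with (\ref{bias}), this gives a constant $C_1$, depending on $s,\mu,L$ but not on $c$, such that
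\begin{equation}\label{bad}
\Pp\Big(\Omega_i\cap\big\{\|A_i(z)-F_i(z)+F_{i-1}(z)\|>C_1\lambda r_j\big\}\Big)\leq e^{-K/8}.
\end{equation}

\medskip
\noindent\textbf{Conclusion.} Take $c:=\min\{1,\mu/(4C_1)\}$. There are at most $q^2M_q$ pairs $(z,i)$. With probability at least $1-\varepsilon/8$, none of the events in (\ref{bad}) occurs. We show that in this case $\Omega_{j-1}$ implies $\Omega_j$. By \textbf{(H1)}, for $\|u\|\leq1$,
\[
\|u-\gamma\Phi(m+u)\|\leq\sqrt{1-\mu^2/L^2}\,\|u\|\leq\left(1-\frac{\mu^2}{2L^2}\right)\|u\| .
\]
On $\Omega_{j-1}$, decomposition (\ref{dec}) thus gives, for every cell $z$ of stage $j$,
\[
\|y_z-m\|\leq\left(1-\frac{\mu^2}{2L^2}\right)r_{j-1}+\gamma qC_1\lambda r_j\leq\left(1-\frac{\mu^2}{4L^2}\right)r_{j-1}=r_j .
\]
Hence $\Pp(\Omega_q)\geq1-\varepsilon/8$. The final projection does not increase the distance to $m$, and it makes this distance at most $2$. We obtain $\E[\|\widehat m_n-m\|^2]\leq r_q^2+4\varepsilon/8\leq\varepsilon$. \qed

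\subsection{Proof of Theorem \ref{theolow}}

We treat both cases together. In case (ii), we set $\beta=0$ in all the definitions below. Let $A\geq6$ be a large constant depending only on $s$, such that $\delta:=A^{1-s}\leq1/20$. We take $C\geq16A^2/\delta^2$. The constants $C_s$ below depend only on $s$, and not on $A$. We write $\cB(h,r)$ for the closed ball.

\medskip
\noindent\textbf{Choice of the scales.} The terms in (\ref{eqlow}) tend to $0$ as $J\to\infty$. Let $J$ attain their maximum $\varepsilon$, so that
\begin{equation}\label{defeps}
\varepsilon^{-b_J}=Cn(CJT)^J .
\end{equation}
If $J\geq1$, comparison with the term of index $J-1$ gives $\varepsilon^{-b_{J-1}}\leq Cn(CJT)^{J-1}$, and hence $\varepsilon^{-(1-\beta)s^{-J}}\geq C$. It follows that $\varepsilon^{s^{-J}}\leq1/C$, and this also holds for $J=0$. Comparison with the term of index $0$ gives $C^J\leq(Cn)^b$, so that $J\leq b(1+\ln n)$.

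Define
\[
\sigma_\ell:=A\,\varepsilon^{s^{\ell-J}/2}\quad(0\leq\ell\leq J),\qquad
\nu_0:=1,\qquad\nu_\ell:=\frac{\delta\,\sigma_{\ell-1}^\beta}{\sqrt J}\quad(1\leq\ell\leq J).
\]
Then $\sigma_0\leq1/4$ and $\sigma_\ell=\delta\sigma_{\ell-1}^s\leq\delta\sigma_{\ell-1}$. Define also the thresholds
\[
\Theta_0:=\frac1{\sigma_0^2},\qquad\Theta_\ell:=\Theta_{\ell-1}\frac{\nu_\ell^2}{T\sigma_\ell^2}\quad(1\leq\ell\leq J).
\]
Multiplying these ratios and using (\ref{defeps}), we get
\begin{equation}\label{thetaJ}
\Theta_J=\frac{\delta^{2J}}{(JT)^J\,\sigma_J^2}\prod_{\ell=0}^{J-1}\sigma_\ell^{2\beta-2}\geq\frac{\delta^{2J}\,\varepsilon^{-b_J}}{A^{2J+2}(JT)^J}\geq n .
\end{equation}

\medskip
\noindent\textbf{Construction of the problems.} Let $D_0:=\lceil2\ln(2(Q+J+2))\rceil$. This is at most $C\ln(n+Q)$ if $C$ is large enough. We may suppose that $H=\mathbb R^{D_0}$. Indeed, on the orthogonal complement of a subspace of this dimension we take the loss $\frac12\|\cdot\|^2$, which carries no information and preserves all the properties below.

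Call \emph{standard} a centered Gaussian vector $W$ with covariance $I/D_0$. For every $h\in H$ and $x>0$, we have $\E[e^{-x\|W+h\|^2}]\leq(1+2x/D_0)^{-D_0/2}$. Markov's inequality with $x=7D_0/2$, and the usual Chernoff bound for the upper tail, give
\begin{equation}\label{gauss}
\Pp\left(\|W+h\|^2\leq\tfrac18\right)\leq\big(e^{7/8}/8\big)^{D_0/2}\leq e^{-D_0/2},\qquad
\Pp\left(\|W\|>2\right)\leq\big(4e^{-3}\big)^{D_0/2}\leq e^{-D_0/2}.
\end{equation}
Draw independent vectors $\Delta_0,\dots,\Delta_J$ such that $\Delta_\ell/\sigma_\ell$ is standard. Set $c_\ell:=\Delta_0+\dots+\Delta_\ell$ and $m:=c_J$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, and let
\[
\psi(u):=\chi(\|u\|^2)\,I+2\chi'(\|u\|^2)\,u\otimes u .
\]
For every vector $\xi$, the map $u\mapsto\psi(u)\xi$ is the gradient of $u\mapsto\langle\xi,u\rangle\chi(\|u\|^2)$. The operator $\psi(u)$ equals $I$ for $\|u\|\leq1/2$ and vanishes for $\|u\|\geq1$. It is bounded, as are its derivatives, independently of the dimension. Set
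\[
\Psi_0(h):=I,\qquad\Psi_\ell(h):=\psi\left(\frac{4(h-c_{\ell-1})}{\sigma_{\ell-1}}\right)\quad(\ell\geq1),\qquad
\Phi(h):=h-\sum_{\ell=0}^J\Psi_\ell(h)\Delta_\ell .
\]
Note that $\Psi_\ell$ depends only on $\Delta_0,\dots,\Delta_{\ell-1}$.

In case (i), an observation $X=(W_0,\dots,W_J)$ consists of independent standard vectors, and
\begin{equation}\label{noise1}
\nabla g(X,h):=h-\sum_{\ell=0}^J\Psi_\ell(h)\left(\Delta_\ell+\nu_\ell W_\ell\right).
\end{equation}
In case (ii), $X$ is a standard vector, and
\begin{equation}\label{noise2}
\nabla g(X,h):=h-\sum_{\ell=0}^J\Psi_\ell(h)\Delta_\ell+X .
\end{equation}
Both fields are gradients of smooth losses, and both have mean $\Phi$.

\medskip
\noindent\textbf{Checking the assumptions.} Call $(\Delta_\ell)$ \emph{admissible} if $\|\Delta_\ell\|\leq2\sigma_\ell$ for all $\ell$, and suppose that this holds. Then $\|m\|\leq4\sigma_0\leq1$. Since $2\sigma_\ell+\sigma_\ell/4<\sigma_{\ell-1}/8$,
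\begin{equation}\label{nest}
\cB(c_\ell,\sigma_\ell/4)\ \text{ lies in the interior of }\ \cB(c_{\ell-1},\sigma_{\ell-1}/8),\qquad1\leq\ell\leq J .
\end{equation}
In particular, all the $\Psi_\ell$ equal $I$ near $m$, where $\Phi(h)=h-m$.

For $\ell\geq1$, let $\varphi_\ell(h):=\Psi_\ell(h)\Delta_\ell$. For $1\leq j\leq d+1$, we have
\[
\|D^j\varphi_\ell\|\leq C_s\,\sigma_\ell\,\sigma_{\ell-1}^{-j}=C_s\,\delta\,\sigma_{\ell-1}^{s-j}.
\]
These derivatives vanish outside the shell $\sigma_{\ell-1}/8\leq\|h-c_{\ell-1}\|\leq\sigma_{\ell-1}/4$. The shells are disjoint by (\ref{nest}), so that $\|D\Phi-I\|\leq C_s\delta$. Moreover,
\[
\|D^d\varphi_\ell(h)-D^d\varphi_\ell(h')\|\leq C_s\delta\,\sigma_{\ell-1}^{s-d}\min\left\{2,\frac{\|h-h'\|}{\sigma_{\ell-1}}\right\}\leq2C_s\delta\,\|h-h'\|^{s-d},
\]
and the left-hand side is nonzero for at most two values of $\ell$. For $A$ large, we conclude that $\frac12I\preceq\nabla^2G\preceq\frac32I$ and that $D^d\Phi$ is $(s-d)$-Hölder with constant $1$. This gives \textbf{(H1)} and, by Taylor's formula, \textbf{(H2)} with $P(u)=u$.

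In both cases, $\E[\|\nabla g(X,m)\|^2]\leq2$. For $0<\|u\|\leq6s$, we have $\|\Phi(m+u)\|\leq\frac32\|u\|\leq9s\|u\|^{\beta'}$ for every $\beta'\in[0,1]$. In case (ii), this proves \textbf{(H3)} for every exponent. In case (i), we use $\|\Psi_\ell(m+u)-\Psi_\ell(m)\|\leq C_s(\|u\|/\sigma_{\ell-1})^\beta$. By independence, the variance of $\nabla g(X,m+u)-\nabla g(X,m)$ is at most
\[
\sum_{\ell=1}^J\nu_\ell^2\,C_s^2\left(\frac{\|u\|}{\sigma_{\ell-1}}\right)^{2\beta}\leq C_s^2\delta^2\|u\|^{2\beta}\leq\|u\|^{2\beta}
\]
for $A$ large. Thus \textbf{(H3)} holds with $L=10s$.

\medskip
\noindent\textbf{Counting the well informed observations.} Let $N_v$ be the number of observations in the subtree rooted at $v$, including those of $v$. The \emph{level} of $v$ is the least $\ell$ such that $N_v\leq\Theta_\ell$. It exists by (\ref{thetaJ}).

Suppose that $N_v\leq\Theta_\ell$. All machines in the subtree of $v$ then have level at most $\ell$. Let $n'$ be the number of observations held by those of level exactly $\ell$. We claim that
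\begin{equation}\label{count}
n'\leq\nu_\ell^2/\sigma_\ell^2 .
\end{equation}
For $\ell=0$, this follows from $n'\leq\Theta_0$. For $\ell\geq1$, consider the machines of level $\ell$ in the subtree that have no other machine of level $\ell$ below them. Their subtrees are disjoint, and each contains more than $\Theta_{\ell-1}$ observations. So there are at most $\Theta_\ell/\Theta_{\ell-1}$ of them. Every machine of level $\ell$ in the subtree lies on the path from one of them to the root, and each such path carries at most $T$ observations. Thus $n'\leq T\Theta_\ell/\Theta_{\ell-1}$, which is (\ref{count}).

\medskip
\noindent\textbf{A truncated run.} We run the procedure a second time, with the same seed and the same observations. This time, the queries of a machine of level $\ell$ are answered by (\ref{noise1}) or (\ref{noise2}) with the terms of index greater than $\ell$ deleted.

Let $N_v\leq\Theta_\ell$, and let $\widehat h$ be any function of the seed and of the answers received in the subtree of $v$ during the truncated run. We claim that
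\begin{equation}\label{hit}
\Pp\left(\|\widehat h-c_\ell\|\leq\sigma_\ell/4\right)\leq e^{-D_0/2}.
\end{equation}

In case (i), we condition on the seed, on $\Delta_0,\dots,\Delta_{\ell-1}$, on all noise vectors of index less than $\ell$, and on the $n'$ vectors $\Delta_\ell+\nu_\ell W_\ell$ of the observations counted in (\ref{count}). This determines all the answers in the subtree, however many they are. The conditional law of $\Delta_\ell$ is Gaussian, with covariance
\[
D_0^{-1}\left(\sigma_\ell^{-2}+n'\nu_\ell^{-2}\right)^{-1}I .
\]

In case (ii), we condition on the seed, on $\Delta_0,\dots,\Delta_{\ell-1}$ and on all the answers in the subtree, listed in an order in which they can be produced. Each answer uses a new observation. Given the earlier answers, an answer at a level less than $\ell$ has a law that does not involve $\Delta_\ell$. There are at most $n'$ other answers. The one at the point $h_i$ is the sum of a known vector, of $-\Psi_\ell(h_i)\Delta_\ell$, and of an independent standard vector. By Bayes' formula, the conditional law of $\Delta_\ell$ is Gaussian, with covariance
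\[
D_0^{-1}\Big(\sigma_\ell^{-2}I+\sum_i\Psi_\ell(h_i)^*\Psi_\ell(h_i)\Big)^{-1}.
\]
Here $\|\Psi_\ell\|\leq1/\nu_\ell$. This is clear for $\ell=0$, and for $\ell\geq1$ it follows from $\nu_\ell\leq\delta$ when $A$ is large.

In both cases, (\ref{count}) shows that the conditional covariance is at least $\sigma_\ell^2I/(2D_0)$, while $\widehat h$ and $c_\ell-\Delta_\ell$ are fixed by the conditioning. So $c_\ell-\widehat h$ has the conditional law of $\sigma_\ell W/\sqrt2$ plus an independent vector, with $W$ standard. Now (\ref{hit}) follows from (\ref{gauss}).

\medskip
\noindent\textbf{Conclusion.} We apply (\ref{hit}) to each of the at most $Q$ queries of the truncated run, with $\ell$ the level of the machine that makes it. Whether a machine makes its $i$-th query is determined by the conditioning above, so these events have total probability at most $Qe^{-D_0/2}$. We also apply (\ref{hit}) to the output, with $\ell=J$, which is allowed by (\ref{thetaJ}). Using (\ref{gauss}) for admissibility, the following three events hold together with probability at least $1-(Q+J+2)e^{-D_0/2}\geq1/2$:
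\begin{itemize}
\item the sequence $(\Delta_\ell)$ is admissible;
\item in the truncated run, no machine of level $\ell$ queries a point of $\cB(c_\ell,\sigma_\ell/4)$;
\item the output of the truncated run is at distance more than $\sigma_J/4$ from $m$.
\end{itemize}
By (\ref{nest}), the terms of index greater than $\ell$ vanish outside $\cB(c_\ell,\sigma_\ell/4)$. On these events, the true run and the truncated run therefore coincide, by induction on the queries. Averaging over $(\Delta_\ell)$, there is a fixed admissible sequence for which $\|\widehat m_n-m\|>\sigma_J/4$ with probability at least $1/2$. For this problem,
\[
\E\left[\|\widehat m_n-m\|^2\right]\geq\frac{\sigma_J^2}{32}=\frac{A^2\varepsilon}{32}\geq\varepsilon .
\]
\qed

\subsection{Proof of Corollary \ref{cor}}

Since $H$ is infinite dimensional, Theorem \ref{theolow} applies whatever $Q$. For each fixed $J$, it bounds the minimax risk from below by $n^{-(1+J\alpha)/b_J+o(1)}$. Taking the infimum of these exponents over $J$ proves (i).

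For (ii), write $k/\Lambda=n^{\alpha_n}$, where $\alpha_n\geq0$ and $\alpha_n\to\alpha$. Theorem \ref{theoup} bounds the risk by $\Lambda n^{-a(\alpha_n)}$. The function $a$ is an infimum of non-decreasing affine functions. It is therefore concave, non-decreasing and upper semicontinuous, and hence continuous on $[0,\infty)$. This proves (ii).

For single-use procedures, the lower bound is given by Theorem \ref{theolow}(ii). For the upper bound, \textbf{(H3)} with any $\beta$ implies \textbf{(H3)} with $\beta=0$ and $L$ replaced by $6sL$. The single-use part of Theorem \ref{theoup} then applies, once the constant in $\Lambda$ is chosen large enough for both values of $L$. \qed

\begin{thebibliography}{99}

\bibitem{igt} S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. \emph{NeurIPS}, 2019.

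\bibitem{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.

\bibitem{bentley} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms}, 1, 1980.

\bibitem{BCN} L. Bottou, F. E. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60, 2018.

\bibitem{CCZ} H. Cardot, P. Cénac and P.-A. Zitt. Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli}, 19, 2013.

\bibitem{cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.

\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48, 2020.

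\bibitem{fabian} V. Fabian. Stochastic approximation of minima with improved asymptotic speed. \emph{Annals of Mathematical Statistics}, 38, 1967.

\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem{GBS} A. Godichon-Baggioni and S. Saadane. On the rates of convergence of parallelized averaged stochastic gradient algorithms. arXiv:1710.07926, 2017.

\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{root} C. J. Li, W. Mou, M. J. Wainwright and M. I. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. arXiv:2008.12690, 2020.

\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

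\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

\bibitem{polyak} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem{robbins} H. Robbins and S. Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem{SSZ} O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.

\bibitem{TJS} P. Tepav\v{c}evi\'c, D. Jakoveti\'c and M. Savi\'c. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.

\bibitem{WBSS} B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.

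\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.

\bibitem{ZDW} Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem{zinkevich} M. Zinkevich, M. Weimer, A. Smola and L. Li. Parallelized stochastic gradient descent. \emph{NeurIPS}, 2010.

\end{thebibliography}

\end{document}
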